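# Robust Flocking with Continuous Finite-Memory Rotation Equivariant Controllers Needs a Mirror Axis or Two Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotation equivariant graph neural networks (GNNs) learn decentralized flocking with less data and fewer weights than GNNs without this symmetry. We show that the symmetry has a price in closed loop. Take any rotation equivariant planar controller that has finite memory and is continuous and tame for fixed communication graphs, as standard neural networks are. Add an arbitrarily small random O(2) equivariant error computed by three rounds of message passing. Almost surely, for every flock size, a connected and separated flock with at most one leader can then align its velocities only by approaching mirror-symmetric formations. If the error is only SO(2) equivariant, it cannot align at all. The condition is sharp. At any connected formation with no pair exactly at the communication radius, a mirror axis permits local flocking that is robust to O(2) equivariant errors of identical agents. Two leaders or a compass remove the need for the axis. For the controller of Transue and Wang with no added error, we prove a weaker obstruction for almost all weights when the width is at least twice the number of agents.

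## 1 Introduction

Learning has become a practical way to design decentralized flocking controllers. Tolstaya et al. [13] train a time-delayed aggregation GNN (TDAGNN) to imitate a centralized controller based on that of Tanner et al. [12]. Transue and Wang [14] observe that this expert commutes with rotations and reflections, and they build the same O(2) symmetry into the network. Their equivariant TDAGNN (ETDAGNN) performs comparably with 70% less data and 75% fewer weights, and it has a smaller generalization bound. Honor et al. [6] report related gains for SO(2) equivariant complex-valued GNNs.

These results concern imitation error and finite simulations, whereas the stated goal is asymptotic flocking, in which velocity differences tend to zero. A learned controller is never exact, so two questions arise. (1) At which formations can an equivariant controller align a flock despite a small equivariant error? (2) What must be added to reach the other formations?

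A count suggests the answer. For $N$ agents to hold a formation with a common acceleration, $2N$ equations must hold. The unknowns are the two components of that acceleration and the $2N-2$ coordinates of the formation up to translation. Equivariance makes the orientation irrelevant, which removes an unknown and no equation. The surplus equation says that the total torque vanishes. The unclamped expert satisfies it identically because its forces come from a potential, but a learned controller need not.

This mechanism is known in other settings. Field [4] and Krupa [7] show that relative equilibria of generic equivariant vector fields drift along their group orbits. Their perturbations may depend on the whole state, so they are centralized. Mou et al. [8] prove that a gradient controller for an infinitesimally rigid formation generically rotates when neighbors disagree slightly about their target distances. That result concerns one control law near its target, with errors that differ from agent to agent. Attracting rotations also obstruct consensus on spheres [10]. In the other direction, Curie's principle says that a mirror-symmetric cluster cannot rotate, and Welker et al. [15] use it to classify the motion of nonreciprocal active clusters.

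For a GNN the count is not a proof. **Agents that see congruent neighborhoods make the same error**, so their equations are dependent. A flock can have many such local coincidences without any global symmetry, and its dynamics may select exactly those formations. With one-hop errors, such formations can persist (Section 6.2). We prove that with three hops, the number used in [14], only a global mirror symmetry can protect a flock. The analogous phenomenon in coupled cell networks is that persistent synchrony must be balanced [5, 11]. That theory inspired our approach, but it compares the states of cells at hyperbolic solutions. We compare neighborhoods up to variable isometries, and we assume no hyperbolicity.

## 2 Our contributions

- We prove a positive lower bound on the velocity variance of generically perturbed equivariant controllers with at most one leader, away from mirror-symmetric formations (Theorem 1). It covers every controller satisfying Assumption 1, every flock size, and every connected and separated trajectory. It needs no rigidity or stability hypothesis.
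- We prove a weaker obstruction inside the weight space of ETDAGNN, for width at least $2N$ (Theorem 2).
- We construct controllers showing that the exceptions in Theorem 1 all occur (Theorem 3), and we compute the rate of the residual rotation (Proposition 4).

Theorems 1 and 3 give the following classification of connected formations with no pair exactly at the communication radius.

| Symmetry of controller and error | Leaders | Formations with robust local alignment |
|---|---|---|
| SO(2) | 0 or 1 | none |
| O(2) | 0 or 1 | exactly those with a mirror axis |
| O(2), if accelerations must also vanish | 0 | exactly those with at least two mirror axes |
| O(2) or SO(2) | 2 | all |
| none (agents share a compass) | 0 or 1 | all |

The leader-following experiments in [14] use two leaders. The table shows that this is the smallest number that suffices for an arbitrary formation.

### 2.1 Organization

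Section 3 sets up the model. Section 4 states the lower bounds, and Section 5 states the matching constructions. Section 6 gives two examples. The proofs are in the appendix.

## 3 Background

### 3.1 Flock representation and definitions

We identify the plane with $\mathbb C$. We write $J$ for the imaginary unit and $\langle\cdot,\cdot\rangle$ for the real inner product. A *field* is an element of $\mathbb C^N$, where $N\ge2$. Positions $z$, velocities $v$ and accelerations $a$ are fields, and $z_{ij}=z_i-z_j$. With time step $h>0$,

$$z(n+1)=z(n)+hv(n)+\tfrac{h^2}{2}a(n),\qquad v(n+1)=v(n)+ha(n).\tag{1}$$

The communication graph joins agents at distance at most $R_c$, and $\mathcal N_i$ denotes the neighbors of $i$. The graph Laplacian is $(\Delta u)_i=\sum_{j\in\mathcal N_i}u_{ij}$.

Leaders carry the flag $\chi_i=1$, and all other agents have $\chi_i=0$. Leaders share one velocity and do not accelerate, whatever the controller commands. Unlike in [14], they may relay messages.

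We use the two metrics of [14]:

$$\operatorname{var}(n)=\frac1N\sum_i|v_i(n)-\operatorname{mean}v(n)|^2,\qquad \operatorname{acc}(n)=\frac1N\sum_i|a_i(n)|.$$

Asymptotic flocking requires $\operatorname{var}(n)\to0$.

**Definition 1 (Regular time).** Given $R_{\min}>0$, a time is regular if the communication graph is connected and all agents are at least $R_{\min}$ apart.

**Definition 2 (Formation).** A formation consists of distinct positions $z$, flags, and a connected graph on the agents. A symmetry is an isometry of the plane that permutes the positions and preserves edges and flags. A mirror axis is the axis of a reflection symmetry.

We allow any connected graph because a limit of communication graphs need not be the communication graph of the limit.

**Assumption 1.** The controller $F$ depends on the flags and on the graphs, relative positions and relative velocities at the last $K$ times. For fixed $N$, flags and graphs, it is continuous wherever positions are distinct. It is also *tame*, meaning definable in the structure $\mathbb R_{\mathrm{an},\exp}$ [2].

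Any finite expression built from arithmetic, roots, $\exp$, $\ln$, $\tanh$ and maxima is tame. A controller is *$G$ equivariant* if applying $Q\in G$ to all its input vectors applies $Q$ to its output. We write $F_0(z)$ for its output when all $K$ snapshots have positions $z$ and zero relative velocities.

### 3.2 ML-based decentralized flocking

ETDAGNN computes

$$h_i^1(n)=\operatorname*{mean}_{j\in\mathcal N_i(n)}\Big(v_{ij},\frac{z_{ij}}{|z_{ij}|^4},\frac{z_{ij}}{|z_{ij}|^2}\Big),\qquad h_i^k(n)=\operatorname*{mean}_{j\in\mathcal N_i(n)}h_j^{k-1}(n-1),\quad k\le K.$$

It rescales each of these $3K$ planar vectors $x$ to length $\ln(1+|x|)$. The results form a real $2\times3K$ matrix $H_i$, and the output is

$$a_i=\sum_{k=1}^d\beta_k\,\sigma(H_iw_k),\qquad \sigma(x)=x\tanh|x|.\tag{2}$$

Here $w_k\in\mathbb R^{3K}$, and $\beta\in\mathbb R^d$ is the product of the last two linear layers. The 416-weight model of [14] has $d=16$ and $K=3$. Both ETDAGNN and its expert satisfy Assumption 1.

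### 3.3 Equivariant message-passing errors

The *monomials* of depth $0$ are the fields $M_i=1$ and $M_i=\chi_i$. A monomial of depth at most $k$ is a finite product of such fields and of factors

$$\sum_{j\in\mathcal N_i}z_{ij}^{\,p}\,\bar z_{ij}^{\,q}\,M'_j,\qquad p,q\in\{0,1,2,\dots\},$$

where $M'$ has depth at most $k-1$. Identical agents can compute it in $k$ rounds of communication. Its *charge* $e$ is the total of $p-q$ over all factors at all levels. Thus $M(e^{J\alpha}z)=\exp(Je\alpha)M(z)$ and $M(\bar z)=\overline{M(z)}$.

Monomials of charge one are therefore O(2) equivariant, and their multiples by $J$ are SO(2) equivariant.

**Definition 3 (Random error).** For $G=\mathrm O(2)$, let $M^{(1)},M^{(2)},\dots$ list the monomials of charge one and depth at most three. For $G=\mathrm{SO}(2)$, include their multiples by $J$ in the list. Set

$$\Xi=\sum_m\theta_mM^{(m)},$$

where the $\theta_m$ are independent and uniform on $[-\gamma_m,\gamma_m]$. We choose $\gamma_m>0$ so that $\gamma_m\|M^{(m)}\|\le2^{-m}$ on all flagged graphs with at most $m$ agents, when the $z_i$ and $\bar z_i$ are treated as independent complex variables of modulus at most $m$.

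The error is drawn once and then fixed. On each graph it is real analytic, and $\varepsilon\Xi\to0$ with all derivatives on bounded sets as $\varepsilon\to0$.

## 4 Lower bounds for equivariant flocking

**Theorem 1 (Variance floor).** *Let $F$ be an SO(2) equivariant controller satisfying Assumption 1, and let $\varepsilon>0$. With probability one, for every $N\ge2$, $R_{\min}>0$ and $\delta>0$, there is $c>0$ with the following property.*

*Consider any trajectory of $F+\varepsilon\Xi$ with at most one leader, and any window $n-K+1,\dots,n+1$ of regular times. Let $\operatorname{var}^*$ be the largest velocity variance in the window.*

1. *If $G=\mathrm{SO}(2)$, then $\operatorname{var}^*\ge c$.*
2. *If $G=\mathrm O(2)$, then $\operatorname{var}^*\ge c$ unless $z(n)$ is within $\delta$ of a formation with a mirror axis.*
3. *If $G=\mathrm O(2)$ and there is no leader, then $\operatorname{var}^*+\operatorname{acc}(n)\ge c$ unless $z(n)$ is within $\delta$ of a formation with two mirror axes.*

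Consequently, no positive bound on the distance to an equivariant controller satisfying Assumption 1 can by itself certify alignment at a formation without a mirror axis. This remains true if the bound controls derivatives as well as values.

The error uses three communication rounds per time step. One may instead spread the rounds over three steps, as TDAGNN does. For $K\ge3$, the proof then applies unchanged to windows on which the graph is constant.

The main step of the proof resembles a problem in elasticity. Suppose a formation withstands every small error. Then every locally computable force can be absorbed by a deformation that preserves all congruences between neighborhoods. Elastic forces have a range of two hops, while the congruences have a range of three. The spare hop lets each congruence spread from agent to agent until it becomes a global symmetry. If all these symmetries are rotations, some locally computable force has nonzero torque, and no deformation absorbs it.

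The error $\Xi$ leaves the ETDAGNN family. Our second result stays inside it. Call the features *degenerate* if some $H_i$ has rank less than two, or if $H_i=QH_j$ for some $i\ne j$ and $Q\in\mathrm O(2)$.

**Theorem 2 (Almost all ETDAGNN weights).** *Let $d\ge2N$. For Lebesgue-almost all weights in (2), every leaderless trajectory that is regular at all times and has $\operatorname{var}(n)\to0$ has only degenerate limit points of its features.*

*If also $N\ge3$, $K\ge2$ and the graph is eventually constant, then its limit formations lie in a proper algebraic subset that does not depend on the weights.*

For the width used in [14], this covers $N\le8$.

## 5 Sharpness

**Theorem 3 (Robust local flocking).** *Let $z^0$, with its communication graph, be a formation with no pair at distance exactly $R_c$. Consider one of the following settings.*

- *(a) There is at most one leader, and $z^0$ has a mirror axis. Errors are O(2) equivariant and commute with relabeling the agents.*
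- *(b) There are two leaders. Errors are arbitrary.*
- *(c) There is at most one leader, and the controller may use a compass. Errors are arbitrary.*

*There is a two-hop polynomial controller $F$, O(2) equivariant in (a) and (b), with the following property. Let the error $P$ be a $C^1$ function of the last $K$ relative positions and velocities, sufficiently small in $C^1$ near the motionless history at $z^0$. Then every trajectory of $F+P$ starting in a fixed neighborhood of that history stays connected and separated, and $\operatorname{var}(n)\to0$ exponentially.*

*In (a), if there are two mirror axes and no leader, then also $\operatorname{acc}(n)\to0$.*

The controller has the form

$$F=-\kappa^2\nabla E(z)-\kappa\Delta v\tag{3}$$

for a suitable potential $E$ and a small gain $\kappa>0$. We can also describe its behavior without a mirror axis. Call a field *rigid* if it equals $b\mathbf 1+\omega Jz$ for some $b\in\mathbb C$ and $\omega\in\mathbb R$.

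**Proposition 4 (Residual rotation).** *Let $z^0$ be as in Theorem 3, with no leader and with centroid $0$. Let $E$ be smooth near $z^0$ and invariant under rigid motions. Suppose that $\nabla E(z^0)=0$ and that the Hessian is positive semidefinite, with exactly the rigid fields as its kernel. Fix a sufficiently small $\kappa$ and an SO(2) equivariant $C^1$ error $P$.*

*For small $\varepsilon$, nearby trajectories of $F+\varepsilon P$ converge, up to rigid motions, to a state with $v=\omega Jz$ in the centroid frame, where*

$$\omega=\varepsilon\,\frac{\langle Jz^0,P_0(z^0)\rangle}{\kappa\langle z^0,\Delta z^0\rangle}+o(\varepsilon),\qquad \lim_{n\to\infty}\operatorname{var}(n)=(1+o(1))\,\frac{\omega^2\|z^0\|^2}{N}.$$

In particular, the constant $c$ in Theorem 1 cannot in general be larger than $O(\varepsilon^2)$.

## 6 Examples

In both examples, $1<R_c<\sqrt3$ and there is no leader.

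### 6.1 One neuron rotates a stable flock

Let $\zeta=e^{J\pi/3}$. Place six agents at $0,1,2,\zeta,1+\zeta,2+\zeta$, and subtract the centroid. They form a strip of four equilateral triangles with no mirror axis.

Let $E$ be the sum over edges of the potential $r^{-2}+\ln r^2$ of [12]. This potential has a nondegenerate minimum at $r=1$, and a strip of triangles is infinitesimally rigid. Hence Proposition 4 applies.

Take as error a single ETDAGNN neuron that reads $q_i=\operatorname{mean}_jz_{ij}/|z_{ij}|^2$. Then $P_i=g(|q_i|)q_i$, where $g(r)=r^{-1}\ln(1+r)\tanh(\ln(1+r))$. The agents of degree $2$, $4$ and $3$ have $|q_i|=\sqrt3/2$, $\sqrt3/4$ and $2/3$, respectively. Summing their torques gives

$$\langle Jz^0,P_0(z^0)\rangle=\tfrac{\sqrt3}{2}\Big[\tfrac12g\big(\tfrac{\sqrt3}2\big)+\tfrac14g\big(\tfrac{\sqrt3}4\big)-\tfrac23g\big(\tfrac23\big)\Big]\approx0.027.$$

The flock aligns exponentially when $\varepsilon=0$, and it rotates forever for every small $\varepsilon\ne0$.

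### 6.2 One hop does not force a mirror axis

Consider four-agent zigzags with three equal links and a half-turn symmetry. They are parametrized by $x=|z_{ij}|^2$ and $y=\langle z_{ij},z_{ik}\rangle$, where $i$ is an inner agent with neighbors $j,k$. Near $(x,y)=(1,-\frac12)$ they have no mirror axis.

Let agents of degree one apply $(|z_{ij}|^2-1)z_{ij}$. Let agents of degree two apply $(\langle z_{ij},z_{ik}\rangle+\frac12)(z_{ij}+z_{ik})$.

Every one-hop neighborhood is mirror symmetric. An O(2) equivariant error of depth one therefore equals $f_1(x)z_{ij}$ at both ends and $f_2(x,y)(z_{ij}+z_{ik})$ at both inner agents. By the implicit function theorem, the equations

$$x-1+\varepsilon f_1=0,\qquad y+\tfrac12+\varepsilon f_2=0$$

have a solution for small $\varepsilon$. A motionless zigzag thus persists, so depth three cannot be replaced by depth one in Theorem 1(2).

## 7 Conclusion

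For continuous, tame, finite-memory controllers, rotation equivariance permits robust alignment of a connected and separated flock only with a mirror axis or at least two leaders. Making the imitation error small does not remove this obstruction. An architecture may still avoid it by excluding the errors that we allow, for example by deriving its position-dependent forces exactly from an invariant potential.

Our results have three limitations. The constant in Theorem 1 is not explicit, so the theorem does not conflict with the finite simulations in [14]. Part 1 of that theorem needs only two-hop errors, but we do not know whether two hops suffice for part 2. Finally, within the ETDAGNN weight space we prove only degeneracy, and only for $d\ge2N$.

## Appendix A Proofs

### A.1 Preliminaries

The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal [2]. Its tame maps include semialgebraic maps and the restrictions of globally real analytic functions to bounded balls. Tame sets are closed under first-order definitions. We use the following facts from [1, Chapters 3, 4 and 7].

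- **(O1)** Suppose we are given a tame map on a tame set $S$ and finitely many tame subsets of $S$. Then $S$ splits into finitely many tame $C^1$ manifolds, called cells. The map is $C^1$ on each cell, and each given subset is a union of cells.
- **(O2)** Dimension is unchanged by closure and does not increase under tame maps. The dimension of a finite union is the largest dimension of its members. If a tame map $Z\to Y$ has fibers of dimension at most $r$, then $\dim Z\le\dim Y+r$.
- **(O3)** Discrete tame sets are finite. A tame subset of $\mathbb R^m$ has dimension less than $m$ exactly when it has empty interior, and it is then Lebesgue null.

### A.2 Local congruences

Fix a formation. Let $B_r(i)$ be the set of agents within $r$ hops of $i$. A *congruence* is a triple $g=(i,i',Q)$ with $Q\in\mathrm O(2)$ such that:

- the isometry $x\mapsto z_{i'}+Q(x-z_i)$ induces a bijection $g:B_3(i)\to B_3(i')$;
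- this bijection preserves flags and maps $\mathcal N_j$ onto $\mathcal N_{g(j)}$ for all $j\in B_2(i)$.

Congruences can be composed and inverted. For $0\le r\le3$, define the real vector spaces

$$V^r=\{\xi:\ \xi_{g(j)}=Q\xi_j\text{ for all congruences }g=(i,i',Q)\text{ and all }j\in B_r(i)\},$$

$$T=\{u:\ j\mapsto Q^{-1}u_{g(j)}-u_j\text{ is rigid on }B_3(i)\text{ for all congruences }g=(i,i',Q)\}.$$

Put $V=V^0$. The space $T$ contains the rigid fields. A rigid field is determined by its values at any two agents.

**Lemma 5.** *$V$ is the real span of the values $M(z)$ of the monomials of charge one and depth at most three.*

*Proof.* We first show that $(i,i',Q)$ is a congruence exactly when $M_{i'}(z)=M_i(Qz)$ for all monomials of depth at most three, of any charge.

A congruence gives these equalities by the recursive definition of monomials. Conversely, suppose they hold up to depth $k\ge1$. The flags of $i$ and $i'$ then agree. For every polynomial $f$ and every $M'$ of depth at most $k-1$,

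$$\sum_{j'\in\mathcal N_{i'}}f(z_{i'j'})M'_{j'}(z)=\sum_{j\in\mathcal N_i}f(Qz_{ij})M'_j(Qz).$$

Choose $f$ to equal $1$ at one of the points $z_{i'j'},Qz_{ij}$ and $0$ at the others. Taking $M'=1$ gives a bijection $j\mapsto j'$ with $z_{i'j'}=Qz_{ij}$. General $M'$ then gives the equalities for $(j,j',Q)$ up to depth $k-1$. Iterating from $k=3$ yields a congruence, since agents are identified by their positions.

In particular, monomials of charge one take values in $V$.

Now let $\xi\in V$. The functions $(i,Q)\mapsto M_i(Qz)$ span a unital, conjugation-closed complex algebra on the compact space $\{1,\dots,N\}\times\mathrm O(2)$. If the algebra does not separate $(i,Q)$ from $(i',Q')$, then $(i,i',Q'^{-1}Q)$ is a congruence, and so $Q\xi_i=Q'\xi_{i'}$. By the Stone–Weierstrass theorem, $(i,Q)\mapsto Q\xi_i$ is a uniform limit of elements of the algebra.

Apply $Q^{-1}$ and average over $\mathrm O(2)$. The limit becomes $\xi$. A term $\mu M_i(Qz)$ becomes $(\operatorname{Re}\mu)M_i(z)$ if $M$ has charge one, and becomes zero otherwise. Thus $\xi$ lies in the closure of the stated span, which is finite dimensional. ∎

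**Lemma 6.** *For each formation $z$ there is an O(2) invariant and translation invariant potential $E$ such that:*

1. *$\nabla E$ is a real combination of monomials of charge one and depth at most two, taken from a finite list depending only on $N$;*
2. *$\nabla E(z)=0$, and the Hessian $L$ at $z$ is positive semidefinite with exactly the rigid fields as its kernel;*
3. *$LT\subseteq V^1$.*

*Proof.* Let $X$ consist of the real and imaginary parts of all numbers $\pm\bar z_{kj}z_{kl}$ with $j,l\in\mathcal N_k$. The polynomial $\phi(s)=\prod_{x\in X}(s-x)^2$ is even, and $\phi'=0<\phi''$ on $X$. For variable positions $y$, set

$$E=\sum_kE_k,\qquad E_k(y)=\sum_{j,l\in\mathcal N_k}\big[\phi(\operatorname{Re}\bar y_{kj}y_{kl})+\phi(\operatorname{Im}\bar y_{kj}y_{kl})\big].$$

Because $\phi$ is even, $E_k$ is O(2) invariant. It is a real combination of products $\big(\sum_jy_{kj}^p\bar y_{kj}^q\big)\big(\sum_ly_{kl}^q\bar y_{kl}^p\big)$, with degrees bounded in terms of $N$. Applying $\nabla_i=2\partial/\partial\bar y_i$ proves part 1.

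The form $\langle u,Lu\rangle$ is a positive combination of the squared real and imaginary parts of $\bar u_{kj}z_{kl}+\bar z_{kj}u_{kl}$. Put $\rho_{kj}=u_{kj}/z_{kj}$. The form vanishes exactly when $\bar\rho_{kj}+\rho_{kl}=0$ for all $k$ and all $j,l\in\mathcal N_k$. Taking $j=l$ shows that each $\rho_{kj}$ is imaginary, and then all edges at $k$ have the same value. Since $\rho_{kj}=\rho_{jk}$ and the graph is connected, this says exactly that $u$ is rigid. Part 2 follows.

For part 3, let $L_k$ be the Hessian of $E_k$. It depends only on values on $B_1(k)$, and it annihilates fields that are rigid there. Take $u\in T$, a congruence $g=(i,i',Q)$ and $j\in B_1(i)$. Each $k\in B_1(j)$ lies in $B_2(i)$, so $g$ maps $B_1(k)$ onto $B_1(g(k))$. With $\tilde u_l=Q^{-1}u_{g(l)}$, invariance gives

$$(L_{g(k)}u)_{g(j)}=Q(L_k\tilde u)_j=Q(L_ku)_j.$$

Summing over $k\in B_1(j)$ gives $(Lu)_{g(j)}=Q(Lu)_j$. ∎

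### A.3 From local congruences to a mirror axis

Let $W$ be the space of commands compatible with a steady flock. There are three cases:

- $W=\mathbb C\mathbf 1$, with no leader;
- $W=\{0\}$, with no leader and zero acceleration;
- $W$ is the space of fields supported at the leader, with one leader.

Let $U$ be the space of zero-sum fields in the first two cases, and the space of fields vanishing at the leader in the third. Let $\pi$ be the orthogonal projection onto $U$. Translate the formation so that $z\in U$. Since $U\perp W$ and $LJz=0$,

$$Jz\perp L\mathbb C^N+W.\tag{4}$$

Also, every $Lu$ has zero sum.

**Proposition 7.** *If $V\subseteq LT+W$, then the formation has a mirror axis. If moreover $W=\{0\}$, it has two.*

*Proof.* If an agent sits at the origin, call it $o$; a leader is necessarily this agent. Let $V_\circ$ consist of the fields of $V$ that vanish at $o$. If there is no such agent, put $V_\circ=V$.

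**Step 1: both $V_\circ$ and $V\cap U$ lie in $V^1$.** Without a leader, write $\xi\in V$ as $Lu+b\mathbf 1$ with $u\in T$. By Lemma 6, $Lu\in V^1$. Hence $b\mathbf 1\in V$, so $Qb=b$ for every congruence. It follows that $\xi\in V^1$.

With a leader, $V_\circ=V\cap U$. A field in this space is obtained from some $Lu\in V^1$ by setting the leader's entry to zero. Congruences preserve flags, so the result is in $V^1$.

**Step 2: $z\in V$.** We have $\Delta V^1\subseteq V$ and $\Delta z\in V$. Without a leader, $\pi\Delta=\Delta$. With a leader, $\pi$ preserves $V$. Thus $\pi\Delta$ maps $V\cap U$ into itself, and $\pi\Delta z\in V\cap U$.

By connectivity, $\pi\Delta$ is injective on $U$, so it maps $V\cap U$ onto itself. Injectivity now gives $z\in V$.

Every congruence therefore satisfies $z_{g(j)}=Qz_j$. We write $Qj$ for the agent at $Qz_j$.

**Step 3: congruences spread.** Suppose that $V_\circ\subseteq V^r$. Let $(i,i',Q)$ be a congruence, and let $j\in B_r(i)$ with $z_j\ne0$. We claim that $(j,Qj,Q)$ is a congruence.

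We know that $\xi_{Qj}=Q\xi_j$ for all $\xi\in V_\circ$. Apply this to the field that equals $z$ on the agents congruent to $j$ and is zero elsewhere. It shows that some $(j,Qj,Q')$ is a congruence.

Since $Q'z_j=Qz_j$, either $Q=Q'$ or $Q=Q'S$, where $S$ is the reflection fixing $z_j$. The claim follows unless $Q=Q'S$ and $(j,j,S)$ is not a congruence.

In that remaining case, the identity is the only self-congruence of $j$, because every self-congruence fixes $z_j$. We can then transport the value $\xi_j=Jz_j$ along congruences, and extend by zero, to obtain $\xi\in V_\circ$. This gives the contradiction

$$Q'\xi_j=\xi_{Qj}=Q\xi_j=-Q'\xi_j.$$

**Step 4: if $o$ exists, then $V_\circ\subseteq V^3$.** This step lets congruences pass over $o$.

Take a congruence $(i,i',Q)$ and a shortest path $i=i_0,\dots,i_s$ to the set $B_1(o)$. By Steps 1 and 3, every $(i_t,Qi_t,Q)$ is a congruence. The last one shows that $Q$ permutes $B_1(o)$.

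For $u\in T$, the field $j\mapsto Q^{-1}u_{Qj}-u_j$ is rigid on each $B_3(i_t)$. Consecutive balls share at least two agents. Moreover, $B_1(o)\subseteq B_3(i_s)$ has at least two agents. Hence, if this field vanishes on $B_1(o)$, it vanishes on $B_3(i)$.

The maps $Q$ that occur in congruences generate a group $\Lambda$. It is finite because it preserves a finite set containing a nonzero vector. It acts on fields over $B_1(o)$ by $u\mapsto(Q^{-1}u_{Qj})_j$, and this action preserves the rigid fields.

For $u\in T$, the generators fix the restriction of $u$ modulo rigid fields, so all of $\Lambda$ does. Averaging over $\Lambda$ shows that $u$ becomes $\Lambda$-invariant on $B_1(o)$ after we subtract a rigid field. Then $u_o$ is fixed by $\Lambda$, so we may also subtract $u_o\mathbf 1$. By the vanishing property above, the resulting field lies in $V^3\cap V_\circ$. Since $L$ annihilates rigid fields,

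$$\dim LT\le\dim(V^3\cap V_\circ).$$

On the other hand, $V_\circ\subseteq LT+W$ and $V_\circ\cap W=\{0\}$. Therefore $\dim V_\circ\le\dim LT$. The two inequalities give $V_\circ\subseteq V^3$.

**Step 5: conclusion.** Apply Step 3 repeatedly, with $r=2$ if $o$ exists and $r=1$ otherwise. For every congruence $(i,i',Q)$, we find that $(j,Qj,Q)$ is a congruence whenever $z_j\ne0$. Every edge has such an endpoint, so $Q$ is a symmetry of the formation.

If all these maps $Q$ were rotations, then $Jz\in V\subseteq LT+W$. This contradicts (4), so some symmetry $S$ is a reflection.

Finally, suppose that $W=\{0\}$ and that $S$ is the only reflection symmetry. Then every $Q$ is $I$ or $S$. A vector $b\ne0$ fixed by $S$ gives $b\mathbf 1\in V\subseteq LT$. This is impossible because fields in $LT$ have zero sum. ∎

### A.4 The variance floor

Fix $N$, the flags, the space $W$, and the last $K$ graphs, with the current graph connected. For $G=\mathrm O(2)$, call a formation *forbidden* if it fails the conclusion of Proposition 7. For $G=\mathrm{SO}(2)$, call every formation forbidden.

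For every forbidden $z$, some index $k$ satisfies

$$M^{(k)}(z)\notin LT+W.\tag{5}$$

For O(2), this follows from Lemma 5 and Proposition 7. For SO(2), take $M^{(k)}(z)=J\Delta z$. Then $\langle Jz,J\Delta z\rangle>0$, so (4) applies.

**Lemma 8.** *Almost surely, no forbidden $z$ satisfies $F_0(z)+\varepsilon\Xi(z)\in W$.*

*Proof.* The condition is invariant under translations and rotations, so we normalize $z_1=0$ and $z_2>0$. By a countable union, we may also restrict $z$ to a bounded ball. The resulting set $S$ of forbidden formations is semialgebraic. It is therefore $\sigma$-compact, and so is the set of coefficient sequences that admit a solution. In particular, that event is measurable.

*Reduction to finitely many coefficients.* The real algebraic sets

$$\{(z,y):\langle y,M^{(k)}(z)\rangle=0\text{ for }k\le m\}$$

decrease with $m$, so they stabilize. Choose $m$ beyond that point. Then, at every $z$, the first $m$ values $M^{(k)}(z)$ span all the others, and (5) holds with $k\le m$. Enlarge $m$ to include the list in Lemma 6(1).

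Condition on the coefficients beyond $m$, and absorb their terms into $F_0$. The resulting map is tame on $S$. By Fubini's theorem, it suffices to show that the coefficients $\theta\in\mathbb R^m$ admitting a solution form a null set.

*Reduction to a cell.* Record each congruence by its center, its bijection of agents, and $\det Q$. There are finitely many possible records, and each occurs on a semialgebraic set. By (O1), we may work on one cell $C\subseteq S$ on which $F_0$ is $C^1$ and the list of records is constant.

Along $C$, each $Q$ is determined by its determinant and the image of one edge. It therefore varies differentiably, with $\dot Q=\omega QJ$ for some real $\omega$. Differentiating $z_{g(j)}-z_{i'}=Q(z_j-z_i)$ in a tangent direction $u$ gives

$$Q^{-1}u_{g(j)}-u_j=Q^{-1}u_{i'}-u_i+\omega J(z_j-z_i).$$

Thus the tangent space of $C$ at $z$ lies in $T$.

*Dimension count.* Define

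$$Z=\Big\{(z,\theta)\in C\times\mathbb R^m:\ F_0(z)+\varepsilon\sum_{l\le m}\theta_lM^{(l)}(z)\in W\Big\}.$$

Let $Z_k$ consist of the points of $Z$ that are isolated in their fiber under $(z,\theta)\mapsto(\theta_l)_{l\ne k}$. This set is tame. By (O2) and (O3), $\dim Z_k\le m-1$. We show that $\bigcup_kZ_k$ is dense in $Z$.

Take $(z,\theta)\in Z$. Choose $E$ by Lemma 6 and $k\le m$ by (5). Write $\nabla E=\varepsilon\sum_{l\le m}\eta_lM^{(l)}$. Since $\nabla E(z)=0$, the point $(z,\theta+s\eta)$ lies in $Z$ for every real $s$.

At that point, the derivative of the defining equation with respect to $(z,\theta_k)$ has the form

$$D_s(u,t)=Au+sLu+\varepsilon tM^{(k)}(z)\pmod W,$$

where $u$ is tangent to $C$ and $A$ does not depend on $s$. As $s\to\infty$, the map $(u,t)\mapsto D_s(u/s,t)$ tends to

$$(u,t)\mapsto Lu+\varepsilon tM^{(k)}(z)\pmod W.$$

This limit is injective. Indeed, an element of its kernel has $t=0$ by (5). Then $Lu$ lies in $W$ and has zero sum, so $Lu=0$. Hence $u$ is rigid, and the normalization $u_1=0$, $u_2\in\mathbb R$ forces $u=0$.

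Some maximal minor of $D_s$ is therefore a nonzero polynomial in $s$. For all but finitely many $s$, the map $D_s$ is injective, and so $(z,\theta+s\eta)\in Z_k$. Letting $s\to0$ proves density.

By (O2), $\dim Z\le m-1$. Its projection to $\mathbb R^m$ is null by (O3). ∎

*Proof of Theorem 1.* There are countably many choices of $N$, flags, graphs and $W$. Almost surely, Lemma 8 holds for all of them. Fix such an error $\Xi$.

Suppose that one of the three claims fails for every $c>0$. We obtain a sequence of regular windows with $\operatorname{var}^*\to0$. In part 3, we also have $\operatorname{acc}(n)\to0$. In parts 2 and 3, the positions $z(n)$ stay at least $\delta$ from the excepted formations.

Connectivity bounds the diameter by $NR_c$. After translating and passing to a subsequence, the flags and the graph sequence are fixed, and $z(n)$ converges to an $R_{\min}$-separated formation $z$. This formation is forbidden.

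By (1), within each window,

$$z_{ij}(t+1)-z_{ij}(t)=\tfrac h2\big(v_{ij}(t)+v_{ij}(t+1)\big)\to0.$$

Thus all $K$ snapshots converge to the relative positions of $z$, with zero relative velocities. By continuity, the commands converge to $F_0(z)+\varepsilon\Xi(z)$.

We also have $a_{ij}(n)=(v_{ij}(n+1)-v_{ij}(n))/h\to0$. Without a leader, the limiting command is therefore constant, and in part 3 it is zero. With a leader, it vanishes at every follower. In each case it lies in $W$, which contradicts Lemma 8. ∎

### A.5 ETDAGNN weights

The following dimension count is in the style of Dym and Gortler [3].

*Proof of Theorem 2.* Put $s_z(w)=(\sigma(H_iw))_i\in\mathbb R^{2N}$, where the features are evaluated on the motionless history at $z$. By the limit argument above, a nondegenerate limit point gives a graph sequence, a normalized formation $z$ and $b\in\mathbb C$ with

$$\sum_k\beta_ks_z(w_k)=b\mathbf 1.\tag{6}$$

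Fix the graphs and a pair $(z,b)$ with nondegenerate features.

For $y\ne0$, we claim that $\{w:\langle y,s_z(w)\rangle=0\}$ has empty interior. By nondegeneracy, the quadratic forms $|H_iw|^2$ are nonzero and pairwise distinct. If the set had interior, it would contain an open set on which the numbers $r_i=|H_iw|$ are positive and distinct. For $w$ in that open set, the function

$$t\mapsto\sum_i\langle y_i,H_iw\rangle\tanh(tr_i)$$

vanishes near $t=1$, and hence identically. The functions $\tanh(tr_i)$ are linearly independent, since their complex poles nearest the origin lie at different distances. So $\langle y_i,H_iw\rangle=0$ on an open set of $w$. Each $H_i$ has rank two, so $y=0$. This proves the claim.

By (O3), requiring $s_z(w)$ to lie in a given proper subspace is thus a condition of codimension at least one.

Let $r$ be the rank of $s_z(w_1),\dots,s_z(w_d)$. If $r<2N$, choose $r$ of these vectors as a basis of their span. Each of the other $d-r$ vectors lies in that proper subspace, so such $(w_1,\dots,w_d)$ form a set of codimension at least $d-r$. Equation (6) imposes $r$ further conditions on $\beta$, for a total of at least $d\ge2N$. If $r=2N$, equation (6) alone imposes $2N$ conditions.

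The pair $(z,b)$ ranges over a set of dimension at most $2N-1$. By (O2), the weights that admit a solution have codimension at least one. There are finitely many graph sequences, so these weights form a null set. The same holds before the last two layers are multiplied, because their product map is a submersion almost everywhere.

For the last assertion, fix a connected graph. The logarithmic rescaling does not affect degeneracy. We may therefore use the rational features $p_i=\operatorname{mean}_jz_{ij}/|z_{ij}|^4$ and $q_i=\operatorname{mean}_jz_{ij}/|z_{ij}|^2$. Degeneracy implies one of three rational equations, none of which is an identity.

- *$|q_i|^2=|q_j|^2$ for some $i\ne j$.* Since $N\ge3$, one of the two agents has a neighbor outside $\{i,j\}$. Letting that neighbor approach it makes exactly one side diverge.
- *$p_i$ is parallel to $q_i$, where $i$ has at least two neighbors.* Place two neighbors in independent directions at unequal distances, and send the others far away. The equation then fails.
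- *$q_i$ is parallel to $q_j$, where $j$ is the only neighbor of $i$.* Here $q_j$ is a feature of $i$ because $K\ge2$. Let another neighbor of $j$ approach $j$ transversally to $z_{ij}$. The equation then fails. ∎

### A.6 Robust constructions

*Proof of Theorem 3.* Use (3) with the potential of Lemma 6 for $z^0$. In (c), enlarge $X$ by the coordinates of the vectors $\pm z^0_{kj}$, and add

$$\sum_k\sum_{j\in\mathcal N_k}\big[\phi(\operatorname{Re}y_{kj})+\phi(\operatorname{Im}y_{kj})\big]$$

to $E$. In that case, $\ker L$ consists only of translations. The graph is constant near $z^0$.

Work in the frame of the leaders, or of the centroid if there are none. Displacements then lie in the space $U$ of fields that vanish at the leaders, or have zero sum, respectively. Let $\pi$ be the orthogonal projection onto $U$. In (b), the vector between the leaders is constant, and we treat its small deviation from the nominal value as part of the perturbation.

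Put $v=\kappa w$ and $\tau=\kappa h$. The linearization of one unperturbed step is $I+\tau A+O(\tau^2)$, where

$$A(u,w)=(w,-\pi Lu-\pi\Delta w).$$

After complexifying the real space $U$, an eigenvector $(u,\lambda u)$ satisfies

$$\lambda^2u^*u+\lambda\,u^*\Delta u+u^*Lu=0,\qquad u^*\Delta u>0.$$

Hence $\operatorname{Re}\lambda<0$, unless $\lambda=0$ and $Lu=0$. In (b) and (c), $\ker L\cap U=\{0\}$, so this exception does not occur.

In (a), $\ker A$ is spanned by $(Jz^0,0)$. The zero eigenvalue is algebraically simple. Indeed, $A(u,w)=(Jz^0,0)$ would give $\pi Lu+\pi\Delta Jz^0=0$, and pairing with $Jz^0$ would give $\langle z^0,\Delta z^0\rangle=0$. Passing to the quotient by rotations removes this eigenvalue.

Storing the previous $K-1$ states adds only zero eigenvalues to the step map. For small $\kappa$, its linearization therefore has spectral radius below one, on the quotient in case (a). In a suitable norm, the step map is a contraction of a small ball into its interior. This property survives small $C^1$ errors. The perturbed map thus has a unique nearby fixed point, which attracts the ball exponentially. Trajectories in the ball stay connected and separated.

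In (b) and (c), equation (1) forces $v=0$ at the fixed point.

In (a), the fixed point is represented by a history $Y$ that one step rotates through a small angle $\alpha$. The mirror symmetry, combined with its relabeling of agents, commutes with the step map. It sends $Y$ to a nearby history that rotates through $-\alpha$. By uniqueness, that history is a rotated copy of $Y$, so it also rotates through $\alpha$. Hence $\alpha=0$, and again $v=0$.

Two mirror axes give a nontrivial rotation symmetry $Q$. By uniqueness, this symmetry sends $Y$ to $e^{J\psi}Y$ with $\psi$ small. The common acceleration $b$ at $Y$ then satisfies $Qb=e^{J\psi}b$, so $b=0$. ∎

*Proof of Proposition 4.* The contraction argument in case (a) did not use the mirror axis. It gives an attracting state that each step rotates through an angle $\alpha$. As $\varepsilon\to0$, we have $\alpha\to0$ and, up to rotation, $z\to z^0$.

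By (1), $(e^{J\alpha}-1)z=\frac h2(e^{J\alpha}+1)v$. Thus $v=\omega Jz$ with $\omega=\frac2h\tan\frac\alpha2$, and

$$\pi a=(e^{J\alpha}-1)v/h=O(\omega^2).$$

Pair this identity with $Jz$. Rotation invariance gives $\langle Jz,\nabla E(z)\rangle=0$, so

$$-\kappa\omega\langle z,\Delta z\rangle+\varepsilon\langle Jz,P\rangle=O(\omega^2).$$

The formula for $\omega$ follows by continuity, and the limiting variance is $\omega^2\|z\|^2/N$. ∎
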